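# HALF-DERIVATIVE ESTIMATES FOR TRAJECTORIES AND A MAXIMUM PRINCIPLE FOR SYSTEMS WITH A MEASURABLE RIGHT SIDE

Claude

*Autonomous unpublished manuscript*

**Introduction.** Consider the control system

$$\dot y=f(y,u(t),t),\qquad y(0)=a, \tag{0.1}$$

$$\dot z=g(h(y),z,u(t),t),\qquad z(0)=\zeta(a), \tag{0.2}$$

and the functional

$$\Phi[u]=\mathbf M F(z(T)). \tag{0.3}$$

Here $y\in\mathbf R^n$, $z\in\mathbf R^r$, the control is a nonrandom function of time, $a$ is a random vector with density $\rho$, and $\mathbf M$ is the mean over $a$. The functions $f$ and $h:\mathbf R^n\to\mathbf R^k$ are smooth in the state. The function $g(q,z,u,t)$ is smooth in $z$ but *only bounded and measurable* in $q=h(y)$. The main example is a mechanical system, $y=(q,\dot q)$, moving through an arbitrary measurable medium. The variable $z$ may be an accumulated cost, a dose, a battery charge, or the error covariance of a filter.

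If $g=\varphi$ is independent of $z$ and $\zeta=0$, then $z(T)$ is the integral

$$V(a)=\int_0^T\varphi(h(y(t)),u(t),t)\,dt. \tag{0.4}$$

Dokuchaev [1] showed that a random initial state smooths the problem of minimizing $\mathbf MV$, even for $h(y)=y$, with no change in the equation or the cost. He estimates $V$ in $L_2$ and places the one derivative needed for the maximum principle on $\rho\in H^1$. This uses the linearity of $F$. Already for the variance, or for the risk-sensitive criterion $\mathbf Me^{V}$, the derivative would have to fall on $\rho F'(V)$, which is as rough as $V$.

Later necessary conditions for ensembles and for risk-averse control either concern functionals linear in the density [2, 3] or require dynamics at least Lipschitz in the state [4–7]. Hybrid maximum principles allow jumps across regular surfaces that are crossed transversally [8]. Merely measurable drifts are treated under nondegenerate white noise; see, for example, [9]. We know of no earlier result covering (0.1)–(0.3), even for the variance of (0.4).

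We prove a maximum principle for (0.1)–(0.3) when $q$ and $\dot q$ are independent functions of the state, as they are for every mechanical system. In this case, uniformly over measurable controls,

$$\|V\|_{H^{1/2}_{\rm loc}}\le c\,\|\varphi\|_{L_2}. \tag{0.5}$$

The future of the trajectory then supplies one half of the required derivative, and the past supplies the other half. The functional has a first-order expansion although individual trajectories need not have one: a needle variation of length $\varepsilon$ can move $z(T)$ by nearly $\sqrt\varepsilon$ on average.

We also find the limits of this smoothing. For linear systems the independence condition is necessary, and when it fails we determine exactly how many derivatives the cost must have. The condition we impose on $F$, a locally Lipschitz gradient, is necessary among convex $F$. The theorem becomes false if $z$ acts back on $y$.

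Estimate (0.5) is a dual form of the velocity averaging lemma [10], known for regular variable coefficients from [11, 12]. We give a direct proof that allows coefficients measurable in time. The exponents for linear systems are of the type found for degenerate Fourier integral operators [13]. Sharing one derivative between two $H^{1/2}$ functions is familiar from degree theory [14], and comparing flows through time integrals of their fields is familiar from averaging theory; see [15]. The new results are those of parts 2 and 3.

The letter $c$ denotes constants that may change from line to line.

**1. Estimates for Integrals along Trajectories.** A control is a measurable function $u:[0,T]\to U$, where $U\subset\mathbf R^m$ is compact. Controls carry the metric $d(u,\tilde u)=\operatorname{mes}\{t:u(t)\ne\tilde u(t)\}$. We assume the following throughout.

I. The function $f(x,u,t)$ and its $x$-derivatives of all orders are continuous, and $|f|\le c(1+|x|)$. The map $h$ is infinitely differentiable, and $h_x$ has rank $k\ge1$ everywhere.

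Let $Y_t^u(a)$ be the solution of (0.1), and put $Q^u_t=h\circ Y^u_t$. On each ball, $Y_t^u$ and its inverse are uniformly bounded in every $C^j$ and depend continuously on $(u,t)$ in these norms. Since $h$ is a submersion, for every ball $D\subset\mathbf R^n$ we have

$$\|\psi\circ Q_t^u\|_{L_2(D)}\le c\,\|\psi\|_{L_2(\mathbf R^k)}. \tag{1.1}$$

We consider three cases, each with its own exponent $\sigma$.

(a) For all $x,t$, every matrix in the convex hull of the $2k\times n$ matrices

$$R(x,u,t)=\frac{\partial}{\partial x}\begin{pmatrix}h(x)\\ h_x(x)f(x,u,t)\end{pmatrix},\qquad u\in U,$$

has rank $2k$. Then $\sigma=0$.

(b) $f=Ax+b(u,t)$ and $h=Cx$. Put $\mathcal N=\ker C$, and let $\ell$ be the least integer with $\mathcal N+A\mathcal N+\dots+A^\ell\mathcal N=\mathbf R^n$, or $\ell=\infty$ if there is none. Then $\sigma=\frac12-\frac1{2\ell}$.

(c) Nothing further is assumed. Then $\sigma=\frac12$.

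For a second-order equation $\ddot q=f_0(q,\dot q,u,t)$ with $h=q$, the matrix $R$ is the identity, so (a) holds. For a linear system, (a) is equivalent to $\ell=1$.

Let $E$ be a separable Hilbert space. We write $\|\cdot\|_s$ for the Sobolev norm of order $s$ and put $X^\sigma(E)=L^2([0,T]\to H^\sigma(\mathbf R^k;E))$. The norm of $H^{1/2}(D;E)$ is given by

$$\|w\|_D^2=\int_D|w|^2dx+\iint_{D\times D}|w(x)-w(x')|^2d\nu,\qquad d\nu=\frac{dx\,dx'}{|x-x'|^{n+1}}.$$

The notation $w_i\Rightarrow w$ means that, on every ball $D$, the $w_i$ are uniformly bounded and $\|w_i-w\|_D\to0$.

**LEMMA 1.1.** (i) Let $w_i\to w$ in $L_2(D)$ and $|w_i(x)-w_i(x')|\le\Lambda_i(x,x')$, where the $\Lambda_i$ converge in $L_2(D\times D,\nu)$. Then $\|w_i-w\|_D\to0$.

(ii) If $\Theta$ is a map of Hilbert spaces that is Lipschitz on bounded sets, and $w_i\Rightarrow w$, then $\Theta(w_i)\Rightarrow\Theta(w)$. In particular, this applies to products.

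(iii) If $w_i\Rightarrow w$ and diffeomorphisms $Y_i$ converge to $Y$ in $C^1_{\rm loc}$ together with their inverses, then $w_i\circ Y_i\Rightarrow w\circ Y$.

The operations in (ii) and (iii) also preserve boundedness in the local supremum and $H^{1/2}$ norms.

By (1.1), the following operator is well defined and bounded from $X^0(E)$ to $L_2(D;E)$:

$$L_u\psi(a)=\int_0^T\psi(Q_t^u(a),t)\,dt .$$

**THEOREM 1.1.** In each of the cases (a)–(c), and for every ball $D$,

$$\|L_u\psi\|_D\le c\,\|\psi\|_{X^\sigma(E)} \tag{1.2}$$

with $c$ independent of $u$. The map $(u,\psi)\mapsto L_u\psi\in H^{1/2}(D;E)$ is continuous.

To pass from integrals to Eq. (0.2), put $K_N=H^N(\mathbf R^r;\mathbf R^r)$. Call a family of Borel functions $\psi(q,z,t)\in\mathbf R^r$ *admissible* if its members vanish outside a common bounded set, their $z$-derivatives of each order $\ge0$ exist and are uniformly bounded, and the family is bounded in every $X^\sigma(K_N)$. For $\sigma=0$ the last requirement follows from the others.

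Let $Z_t$ be the flow of $\dot z=\psi(Q_t^u(a),z,t)$, and define

$$W[u,\psi](a)=Z_T-\mathrm{id}\in K_N .$$

**THEOREM 1.2.** Let $\psi$ range over an admissible family. For every $N$ and $D$, the $K_N$-valued functions $W[u,\psi]$ are bounded in the supremum norm and in $\|\cdot\|_D$, uniformly in $u$ and $\psi$. If $u_i\to u$, and $\psi_i\to\psi$ within the family in all the spaces $X^\sigma(K_{N'})$, then $W[u_i,\psi_i]\Rightarrow W[u,\psi]$.

*Proof of Lemma 1.1.* For (i), pass to almost everywhere convergent subsequences and apply dominated convergence with convergent majorants. For (ii), apply (i) with $\Lambda_i=c|w_i(x)-w_i(x')|$. For (iii), a change of variables shows that the composition operators are uniformly bounded from $H^{1/2}(D')$ to $H^{1/2}(D)$ for a large ball $D'$. They converge on smooth functions, which are dense. The same inequalities give the boundedness assertions. ∎

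*Proof of Theorem 1.1.* For smooth compactly supported $\psi$, the function $L_u\psi$ depends continuously on $u$ in $C^1(\bar D)$. Continuity in general therefore follows from (1.2) by density. Expanding in an orthonormal basis, we may take $E=\mathbf R$. Fix $\chi\in C_0^\infty(D')$ equal to 1 on $D$, where $D'$ is a larger ball, and omit the index $u$.

*Case (a).* For $s\ne t$ consider the map

$$G=\Big(Q_s,\ \frac{Q_t-Q_s}{t-s}\Big):D'\to\mathbf R^{2k}.$$

Its derivatives of each order are bounded uniformly in $u,s,t$. As $|t-s|\to0$,

$$G'(a)=\Big(\frac1{t-s}\int_s^tR(Y_s(a),u(\tau),s)\,d\tau\Big)Y_s'(a)+o(1)$$

uniformly. By (a), the averages in parentheses lie in a compact set of matrices of rank $2k$. Hence there is $\tau_0>0$, independent of $u$, such that $G'G'^{\mathsf T}$ is uniformly positive definite for $|t-s|\le\tau_0$.

The vector fields $\mathcal D_j=G'^{\mathsf T}(G'G'^{\mathsf T})^{-1}e_{k+j}$, $1\le j\le k$, then have uniformly bounded derivatives. As differential operators they satisfy

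$$\mathcal D_jQ_s=0,\qquad \mathcal D_jQ_t=(t-s)e_j. \tag{1.3}$$

After splitting $[0,T]$ into finitely many intervals, we may assume that $\psi_t=\psi(\cdot,t)$ vanishes outside a time interval of length $\tau_0$.

Suppose first that the Fourier transforms of the $\psi_t$ are supported in $\lambda\le|\xi|\le2\lambda$, where $\lambda\ge1$. Then $\psi_t=\Delta\omega_t$ with $\|\omega_t\|_0\le\lambda^{-2}\|\psi_t\|_0$. Let the functions $\theta_t(a)$ be bounded in $C^2$ and supported in $\operatorname{supp}\chi$, and put

$$B(s,t)=\int\theta_s\theta_t\,(\psi_s\circ Q_s)(\psi_t\circ Q_t)\,da.$$

By (1.3), $(t-s)^2\psi_t\circ Q_t=\sum_j\mathcal D_j^2(\omega_t\circ Q_t)$, while $\mathcal D_j$ annihilates $\psi_s\circ Q_s$. Two integrations by parts give

$$B(s,t)=(t-s)^{-2}\sum_j\int\big[(\mathcal D_j^*)^2(\theta_s\theta_t)\big](\psi_s\circ Q_s)(\omega_t\circ Q_t)\,da.$$

Applying (1.1) to both expressions for $B$, we obtain

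$$|B(s,t)|\le c\min\{1,(\lambda|t-s|)^{-2}\}\|\psi_s\|_0\|\psi_t\|_0 .$$

The minimum has integral $4/\lambda$ over $t\in\mathbf R$. Young's inequality therefore yields

$$\Big\|\int_0^T\theta_t\,(\psi_t\circ Q_t)\,dt\Big\|_0\le c\lambda^{-1/2}\|\psi\|_{X^0}. \tag{1.4}$$

Each first derivative of $\chi L\psi$ is a sum of integrals of this form, with weights $\partial\chi$ or $\chi\,\partial Q_t$ and with $\psi$ or one of its first derivatives. Thus

$$\|\chi L\psi\|_0\le c\lambda^{-1/2}\|\psi\|_{X^0},\qquad \|\chi L\psi\|_1\le c\lambda^{1/2}\|\psi\|_{X^0}.$$

For frequencies $|\xi|\le2$ these inequalities hold with $\lambda=1$, by (1.1).

Split a general $\psi$ into orthogonal dyadic frequency pieces $\psi^j$, $j\ge0$, and put $w_j=\chi L\psi^j$. For $i\le j$,

$$|(w_i,w_j)_{H^{1/2}}|\le\|w_i\|_1\|w_j\|_0\le c\,2^{-(j-i)/2}\|\psi^i\|_{X^0}\|\psi^j\|_{X^0}.$$

Summation over $i,j$ proves (1.2).

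*Case (c).* Composition with $Q_t$ is bounded locally in $L_2$ and in $H^1$. Interpolate and integrate in $t$. This also covers (b) with $\ell=\infty$.

*Case (b), $\ell<\infty$.* The control only translates $Q_t$. Absorbing the translation into $\psi_t$, we may assume $Q_t(a)=Ce^{tA}a$. Regard frequencies as row vectors, and put $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. By Fourier inversion in $q$ and duality, it is enough to prove, for test functions $\phi$, that

$$\int_0^T\!\!\int\langle\xi\rangle^{-2\sigma}\big|\widehat{\chi\phi}(\xi Ce^{tA})\big|^2d\xi\,dt\le c\,\|\phi\|_{-1/2}^2. \tag{1.5}$$

We have $|\widehat{\chi\phi}|^2\le c\,|\hat\chi|*|\hat\phi|^2$ and $\langle\xi\rangle^{-2\sigma}\le c\langle\eta\rangle^{-2\sigma}\langle\xi Ce^{tA}-\eta\rangle^{2\sigma}$. The distance from $\eta$ to the plane $\{\xi Ce^{tA}\}$ is comparable with the norm $\alpha(\eta,t)$ of the restriction of $\eta e^{-tA}$ to $\mathcal N$. Since $\hat\chi$ decreases rapidly, the left side of (1.5) is at most

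$$c\int|\hat\phi(\eta)|^2\langle\eta\rangle^{-2\sigma}\int_0^T(1+\alpha(\eta,t))^{-2}dt\,d\eta .$$

By the definition of $\ell$, for every unit $\eta$ and every $t$, some $t$-derivative of $\eta e^{-tA}|_{\mathcal N}$ of order at most $\ell$ is nonzero. Recall that a real function with $|w^{(j)}|\ge1$ on an interval, $j\ge1$, satisfies $\operatorname{mes}\{|w|\le\epsilon\}\le c_j\epsilon^{1/j}$ there. By compactness and homogeneity,

$$\operatorname{mes}\{t:\alpha(\eta,t)\le2^i\}\le c\,(2^i/|\eta|)^{1/\ell}.$$

Summing over $i\ge0$ with weights $4^{-i}$ bounds the inner integral by $c\langle\eta\rangle^{-1/\ell}$. As $2\sigma+1/\ell=1$, this proves (1.5). ∎

*Proof of Theorem 1.2.* All $z$-derivatives of $Z_t-\mathrm{id}$ are uniformly bounded and have a common compact support. This gives the supremum bound.

Let $\gamma_t$ and $\tilde\gamma_t$ be two fields of the form $\psi(Q_t^u(a),\cdot,t)$, possibly with different $\psi,u,a$. Let $Z_t,\tilde Z_t$ be their flows, and put $\Gamma_t=\int_0^t(\gamma_\tau-\tilde\gamma_\tau)\,d\tau$. Differentiating $\Gamma_t\circ Z_t$ in $t$ shows that

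$$Z_t-\tilde Z_t=\Gamma_t\circ Z_t-\int_0^t(\partial_z\Gamma_\tau\,\gamma_\tau)\circ Z_\tau\,d\tau+\int_0^t(\tilde\gamma_\tau\circ Z_\tau-\tilde\gamma_\tau\circ\tilde Z_\tau)\,d\tau .$$

The last integrand has $C^N$ norm at most $c\|Z_\tau-\tilde Z_\tau\|_{C^N}$. Gronwall's lemma and Sobolev embedding give, for $N'>N+1+r/2$,

$$|Z_T-\tilde Z_T|_{K_N}\le c\Big(|\Gamma_T|_{K_{N'}}+\int_0^T|\Gamma_t|_{K_{N'}}\,dt\Big). \tag{1.6}$$

Now $\int_0^t\gamma_\tau\,d\tau=L_u(\psi1_{[0,t]})(a)$. Apply (1.6) to two points $a,a'$ with the same $u,\psi$. Theorem 1.1 with $E=K_{N'}$ and Minkowski's inequality bound the right side in $L_2(D\times D,\nu)$. Hence $\|W[u,\psi]\|_D\le c$.

For the sequence $(u_i,\psi_i)$, the functions $L_{u_i}(\psi_i1_{[0,t]})$ converge in $H^{1/2}(D;K_{N'})$ for each $t$ and are bounded uniformly in $t$. The corresponding right sides $\Lambda_i(a,a')$ of (1.6) therefore converge in $L_2(D\times D,\nu)$. Applying (1.6) instead to $(u_i,\psi_i)$ and $(u,\psi)$ at the same point $a$ shows that $W[u_i,\psi_i]\to W[u,\psi]$ in $L_2(D)$. Lemma 1.1(i) completes the proof. ∎

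**2. The Control Problem with a Measurable Right Side.** We return to (0.1)–(0.3). Fix one of the cases (a)–(c), and add two conditions to I.

II. The function $g$ is Borel, vanishes for large $|q|+|z|$, and is infinitely differentiable in $z$. Each $z$-derivative of order $\ge0$ is bounded. If $\sigma>0$, we also require $\|g(\cdot,\cdot,u,t)\|_{H^\sigma(\mathbf R^k;K_N)}\le\beta_N(t)$ for all $u\in U$ and $N$, with $\beta_N\in L_2(0,T)$.

III. The density $\rho$ is bounded, has compact support, and belongs to $H^{1/2}(\mathbf R^n)$. The maps $\zeta$ and $\nabla F$ are locally Lipschitz.

Thus in case (a) no regularity in $q$ is assumed. The vanishing of $g$ is no restriction when $z(t)$ is bounded a priori, since $g$ can be cut off. Smooth dependence of $g$ and $F$ on the whole of $y$ is included by adjoining a copy of $y$ to $z$.

Fix $N>r/2+1$ and put $K=K_N$, so that $K$ embeds in the space of functions bounded in $C^1$. For a control $u$, put $g^u(q,z,t)=g(q,z,u(t),t)$ and let $z^u(t,a)$ be the solution of (0.2). Let $v_t(x)(z)$ be the increment of the $z$-component over $[t,T]$ when the system starts from $(x,z)$ at time $t$. Then

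$$v_t=W[u,g^u1_{[t,T]}]\circ(Y^u_t)^{-1},\qquad z^u(t,a)=\zeta(a)+W[u,g^u1_{[0,t]}](a)(\zeta(a)). \tag{2.1}$$

The function $v_t:\mathbf R^n\to K$ describes the future of the trajectory. To describe the past, call a bounded function $\mu\in H^{1/2}(\mathbf R^n;\mathbf R^r)$ vanishing outside $\operatorname{supp}\rho$ a *weight*. Define $P_t^u[\mu]:\mathbf R^n\to K^*$ by

$$P_t^u[\mu](x)\,\kappa=\frac{\mu(a)\cdot\kappa(z^u(t,a))}{\det\partial_aY_t^u(a)},\qquad x=Y_t^u(a),\quad\kappa\in K. \tag{2.2}$$

This is the image of the measure $\mu\,da$ under $a\mapsto(y(t),z(t))$. Its support in $x$ lies in a fixed ball.

The functions $g^u1_{[s,t]}$ and their mollifications in $q$ form an admissible family, and $g^u1_{[s,t]}$ is continuous in $(u,s,t)$ with values in every $X^\sigma(K_{N'})$. Evaluation at $z$, as an operator on $K$, is Lipschitz in $z$. Theorem 1.2 and Lemma 1.1 therefore give the following property.

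(R) The functions $v_t$, $z^u(t,\cdot)$ and $P_t^u[\mu]$ are bounded in the local supremum and $H^{1/2}$ norms, uniformly in $u$, $t$ and weights bounded in those norms. They depend continuously on $(u,t,\mu)$ in the sense of $\Rightarrow$. If $g$ is replaced by its mollification $g^\delta$ in $q$, the same bounds hold and these functions converge in the sense of $\Rightarrow$ as $\delta\to0$. For $v_t$ all this holds with any $K_{N'}$ in place of $K$.

For $\bar u\in U$ introduce the $K$-valued distribution

$$S_t(\bar u)=\sum_{i=1}^nf_i(x,\bar u,t)\frac{\partial v_t}{\partial x_i}+(I+\partial_zv_t)\,g(h(x),\cdot,\bar u,t).$$

By (R), the first term is locally bounded in $H^{-1/2}$, and the second is a bounded function. For $K^*$-valued $P$ supported in a fixed ball, it follows that

$$|\langle S_t(\bar u),P\rangle|\le c\,\|P\|_{1/2}. \tag{2.3}$$

We can therefore define the Hamiltonian associated with $u$:

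$$H(t,\bar u)=-\big\langle S_t(\bar u),\ P_t^u[\rho\,\nabla F(z^u(T,\cdot))]\big\rangle . \tag{2.4}$$

It is bounded and Borel. The part coming from the first term of $S_t$ is continuous in $(t,\bar u)$.

**THEOREM 2.1.** Let I–III hold.

1) There is a constant $c$, depending on $g$ only through the bounds in II, such that for all controls

$$|\Phi[\tilde u]-\Phi[u]|\le c\,d(u,\tilde u). \tag{2.5}$$

2) For fixed $u$, as $d=d(u,\tilde u)\to0$, we have $\mathbf M|z^{\tilde u}(T)-z^u(T)|^2=o(d)$ and

$$\Phi[\tilde u]-\Phi[u]=-\int_0^T\big[H(t,\tilde u(t))-H(t,u(t))\big]dt+o(d). \tag{2.6}$$

3) Replace $g$ by $g^\delta$, and let $\pi^\delta(t)$ solve the classical adjoint equation along the resulting trajectory, with terminal value $(0,-\nabla F)$. Then, for every $t$ and $\bar u$, the mean Pontryagin function $\mathbf M\,\pi^\delta(t)\cdot(f,g^\delta)$, evaluated at the control value $\bar u$, tends to $H(t,\bar u)$ as $\delta\to0$.

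**THEOREM 2.2 (maximum principle).** Let $\Phi_0,\dots,\Phi_J$ be functionals (0.3) satisfying I–III, and let $\hat u$ minimize $\Phi_0$ subject to $\Phi_j\le0$, $1\le j\le J$. Let $H_j$ be their Hamiltonians associated with $\hat u$. Then there are numbers $\lambda_j\ge0$, not all zero, with $\lambda_j\Phi_j[\hat u]=0$ for $j\ge1$, such that for each $\bar u\in U$

$$\sum_{j=0}^J\lambda_jH_j(t,\hat u(t))\ge\sum_{j=0}^J\lambda_jH_j(t,\bar u)\quad\text{for almost all }t. \tag{2.7}$$

Without constraints one can take $\lambda_0=1$.

If $g$ is continuous in $u$, then so are the $H_j$, and the exceptional set of times can be chosen independently of $\bar u$.

**COROLLARY 2.1.** Let $\Phi=\mathbf MF(V)$ with $V$ as in (0.4). Let $V(x,t)$ be the cost accumulated on $[t,T]$ from the state $x$, and let $m$ solve

$$\partial_tm+\operatorname{div}\big(f(x,u(t),t)\,m\big)=0,\qquad m(\cdot,0)=\rho\,F'(V(\cdot,0)).$$

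Then $V(\cdot,t)$ and $m(\cdot,t)$ are locally in $H^{1/2}$, and

$$H(t,\bar u)=\big\langle V(\cdot,t),\operatorname{div}(f(\cdot,\bar u,t)\,m(\cdot,t))\big\rangle-\int\varphi(h(x),\bar u,t)\,m(x,t)\,dx .$$

For $F(z)=z$ this is the expression in inequality (2.5) of [1]. In case (a) the corollary covers exponential criteria, moments, and the criterion $\mathbf M(V-\beta)_+^2$ for every bounded Borel $\varphi$. The variance is a smooth function of two moments, so it also has an expansion of the form (2.6).

*Proof of Theorem 2.1.* Write $z_T=z^u(T,\cdot)$ and $\tilde z_T=z^{\tilde u}(T,\cdot)$. We use an exact increment formula, in which $S_t$ is associated with $u$.

**LEMMA 2.1.** For all controls $u,\tilde u$ and every weight $\mu$,

$$\int\mu\cdot(\tilde z_T-z_T)\,da=\int_0^T\big\langle S_t(\tilde u(t))-S_t(u(t)),\ P^{\tilde u}_t[\mu]\big\rangle\,dt. \tag{2.8}$$

We postpone its proof. The integrand vanishes where $\tilde u=u$, so (2.3) gives

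$$\Big|\int\mu\cdot(\tilde z_T-z_T)\,da\Big|\le c\,d(u,\tilde u)\sup_t\|P_t^{\tilde u}[\mu]\|_{1/2}. \tag{2.9}$$

We make three choices of weight. First take

$$\mu=\rho\int_0^1\nabla F\big(z_T+\theta(\tilde z_T-z_T)\big)\,d\theta .$$

The left side of (2.9) becomes $|\Phi[\tilde u]-\Phi[u]|$. This weight is a locally Lipschitz function of $(\rho,z_T,\tilde z_T)$. By (R) and Lemma 1.1 it is uniformly bounded in $L_\infty\cap H^{1/2}$, and (2.5) follows.

Next let $\tilde u\to u$ and take $\mu=\rho(\tilde z_T-z_T)$. By (R), $\mu\Rightarrow0$. The joint continuity in (R) and the compactness of $[0,T]$ imply $\sup_t\|P_t^{\tilde u}[\mu]\|_{1/2}\to0$. Hence (2.9) gives $\mathbf M|\tilde z_T-z_T|^2=o(d)$. Since $\nabla F$ is locally Lipschitz,

$$\Phi[\tilde u]-\Phi[u]=\int\rho\,\nabla F(z_T)\cdot(\tilde z_T-z_T)\,da+o(d).$$

Finally apply (2.8) with the fixed weight $\mu=\rho\nabla F(z_T)$. Again by (R), $\sup_t\|P_t^{\tilde u}[\mu]-P_t^u[\mu]\|_{1/2}\to0$. By (2.3), replacing $P_t^{\tilde u}$ with $P_t^u$ changes the right side of (2.8) by $o(d)$. This proves (2.6).

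For assertion 3), mark the objects constructed from $g^\delta$ by the index $\delta$. For every $t,\bar u$, inequality (1.1) gives $g^\delta(h(x),\cdot,\bar u,t)\to g(h(x),\cdot,\bar u,t)$ locally in $L_2(\mathbf R^n;K)$. Together with (R), used with $K_{N+1}$ for $\partial_zv_t$, this shows that

$$S_t^\delta(\bar u)\to S_t(\bar u)\quad\text{locally in }H^{-1/2}(\mathbf R^n;K), \tag{2.10}$$

with uniformly bounded norms. The second argument in (2.4) converges in $H^{1/2}$, by (2.2), (R) and Lemma 1.1. Hence $H^\delta\to H$.

For $g^\delta$ the pairing (2.4) is an ordinary integral. The classical costate is

$$\pi^\delta(t)=-\nabla F(z_T^\delta)^{\mathsf T}\big(\partial_xv_t^\delta,\ I+\partial_zv_t^\delta\big),$$

evaluated along the trajectory. The substitution $x=Y_t^u(a)$ therefore identifies $H^\delta$ with the mean Pontryagin function. ∎

*Proof of Lemma 2.1.* With $g^\delta$ in place of $g$, the system is smooth in the state and measurable in time. The function $z+v^\delta_t(x)(z)$ is constant along the trajectories of $u$. Along the trajectory $(\tilde y(t),\tilde z^\delta(t))$ of $\tilde u$, it equals $z_T^\delta$ at $t=0$ and $\tilde z_T^\delta$ at $t=T$. The nonlinear variation-of-constants formula gives

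$$\tilde z_T^\delta-z_T^\delta=\int_0^T\big[S^\delta_t(\tilde u(t))-S^\delta_t(u(t))\big](\tilde y(t))(\tilde z^\delta(t))\,dt .$$

Multiply by $\mu(a)$, integrate, and substitute $x=Y_t^{\tilde u}(a)$. This is (2.8) for $g^\delta$. As $\delta\to0$, the left side converges by (R). By (R) and (2.10), the integrand on the right converges for every $t$ and is uniformly bounded. Neither (R) nor (2.10) used the lemma, so (2.8) follows. ∎

*Proof of Theorem 2.2.* Discard the inactive constraints; by (2.5) they remain satisfied near $\hat u$. Let $\mathcal I(u)$ be the vector with components

$$\int_0^T[H_j(t,u(t))-H_j(t,\hat u(t))]\,dt .$$

Given controls $u_1,u_2$ and $\theta\in[0,1]$, Lyapunov's convexity theorem provides a set of measure $\theta T$ such that the control equal to $u_1$ on it and to $u_2$ elsewhere has $\mathcal I=\theta\mathcal I(u_1)+(1-\theta)\mathcal I(u_2)$. Thus the range of $\mathcal I$ is convex.

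Suppose that all components of $\mathcal I(u_1)$ were positive. Take $u_2=\hat u$ and $\theta$ small. By (2.6), all the remaining functionals would strictly decrease, contrary to optimality. So the range of $\mathcal I$ misses the open positive orthant. Separation gives a nonzero vector $\lambda\ge0$ with $\lambda\cdot\mathcal I(u)\le0$ for all $u$. Taking $u=\bar u$ on an arbitrary measurable set and $u=\hat u$ elsewhere yields (2.7). ∎

*Proof of Corollary 2.1.* Choose the cutoff in $z$ equal to 1 for $|z|\le2T\sup|\varphi|+1$. For mollified $\varphi$ we have $v_t(x)(z)=V(x,t)$ near all values of $z$ occurring in (2.2), and the formula is (2.4) integrated by parts. Now pass to the limit. On the left use assertion 3) of Theorem 2.1. On the right, $V(\cdot,t)$ and $m(\cdot,t)$ converge locally in $H^{1/2}$ by Theorem 1.1 and Lemma 1.1. ∎

The same tools give existence and regularity of optimal controls.

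**THEOREM 2.3.** Let I–III hold, let $U$ be convex, and let $g$ be independent of $u$. Let $f=f^0(x,t)+\sum_ju_jf^j(x,t)$, where each $f^j$ satisfies I. Then $\Phi[u]+\frac12\int_0^T|u|^2dt$ attains its minimum, and every minimizer coincides almost everywhere with a continuous function.

*Proof of Theorem 2.3.* A minimizing sequence has a subsequence $u_i$ converging weakly in $L_2$ to a control $u$. Since $f$ is affine in the control, $Y_t^{u_i}\to Y_t^u$ locally uniformly. By (1.1) and density, $L_{u_i}\psi\to L_u\psi$ in $L_2(D;E)$ for all $\psi\in X^0(E)$. Inequality (1.6) then gives $\Phi[u_i]\to\Phi[u]$. The quadratic term is weakly lower semicontinuous, so $u$ is a minimizer.

Treat the quadratic term as one more component of $z$. By Theorem 2.2, any minimizer maximizes $\beta(t)\cdot\bar u-\frac12|\bar u|^2$ over $U$ for almost all $t$, where

$$\beta_j(t)=-\big\langle(\partial_xv_t)f^j,\ P_t^u[\rho\nabla F(z_T)]\big\rangle .$$

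Thus $u(t)$ is the projection of $\beta(t)$ onto $U$, and $\beta$ is continuous by (R). ∎

**3. Sharpness of the Conditions.** In this part $\rho\in C_0^\infty$, the cost $\varphi(q,t)$ is independent of the control, and $V^u$ denotes the integral (0.4).

**THEOREM 3.1.** Consider $\dot y=Ay+u$, $|u|\le1$, with $h=Cx$ and $\ell$ as in case (b). Let $s\ge0$. The variance of $V^u$ is Lipschitz in $u$ for every bounded, compactly supported $\varphi\in X^s(\mathbf R)$ if and only if

$$s\ge\frac12-\frac1{2\ell}.$$

In particular, it is Lipschitz for every bounded measurable cost if and only if $\operatorname{rank}\begin{pmatrix}C\\CA\end{pmatrix}=2k$.

For costs depending on the whole state, as in [1], we have $\ell=\infty$, and exactly half a derivative is needed.

**THEOREM 3.2.** Consider $\ddot q=-q+u$, $|u|\le1$, with $h=q\in\mathbf R$, $T=2\pi+1$, and $\rho$ supported in the disk of radius $1/2$ about the origin.

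1) There are a bounded Borel cost and needle variations $u_\varepsilon$ of the zero control, with $d(u_\varepsilon,0)=\varepsilon$, such that $V^0=0$ and $\mathbf M|V^{u_\varepsilon}|$ is not $O(\varepsilon^\beta)$ for any $\beta>1/2$.

2) Let $F$ be convex. If (2.5) holds for $\mathbf MF(V^u)$ uniformly over every uniformly bounded set of costs, then $F$ has a locally Lipschitz derivative.

3) For two such oscillators on a longer time interval, estimate (2.5), with a constant depending on $g$ only through the bounds in II, fails if the force is allowed to depend linearly on $z$. This happens even with unique solutions and quadratic $F$.

By 1), the functionals $\mathbf M|V|^p$, $1\le p<2$, need not be Lipschitz. Since $\mathbf MV^{u_\varepsilon}=O(\varepsilon)$, neither need the expected excess $\mathbf MV_+$.

*Proof of Theorem 3.1.* Sufficiency follows from Theorem 2.1. Suppose $s<\frac12-\frac1{2\ell}$. Choose an integer $j$ with $2\le j\le\ell$ and $s<\frac12-\frac1{2j}$, and a unit row vector $\eta$ annihilating $\mathcal N+\dots+A^{j-1}\mathcal N$. Fix $t_0\in(0,T)$. Let $u_\varepsilon=\eta^{\mathsf T}$ on $[t_0,t_0+\varepsilon]$ and $u_\varepsilon=0$ elsewhere.

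This variation translates the smooth density of $y(t)$ by $O(\varepsilon)$, so it changes $\mathbf MV$ by $O(\varepsilon)$. It suffices to find $\varphi$ for which

$$\varepsilon^{-1}\mathbf M\big[(V^{u_\varepsilon})^2-(V^0)^2\big] \tag{3.1}$$

is unbounded. Take $\chi\in C_0^\infty(\mathbf R^k)$, $0\le\chi\le1$, equal to 1 near all attainable outputs. Let $\mathcal X$ be the Banach space of functions in $L_\infty\cap X^s$ supported in $\operatorname{supp}\chi\times[0,T]$.

Assume that the continuous quadratic forms (3.1) are bounded at each point of $\mathcal X$. By polarization and the Banach–Steinhaus theorem, the associated sesquilinear forms on the complexification are uniformly bounded. Apply them to functions $\varphi^-,\varphi^+$ that are smooth in $q$ and supported strictly before and strictly after $t_0$, respectively. Letting $\varepsilon\to0$ gives

$$|I(\varphi^-,\varphi^+)|\le c\,\|\varphi^-\|_{\mathcal X}\|\varphi^+\|_{\mathcal X},\qquad I=\int p\,\overline{V^-}\ \eta\cdot\nabla V^+dx. \tag{3.2}$$

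Here $p\in C_0^\infty$ is the density of $y(t_0)$, and $V^\pm(x)=\int\varphi^\pm(Ce^{\tau A}x,t_0+\tau)\,d\tau$.

The restriction of $\eta e^{-\tau A}$ to $\mathcal N$ is $O(|\tau|^j)$. Hence, with $\xi(\tau)=\eta e^{-\tau A}C^{\mathsf T}(CC^{\mathsf T})^{-1}$,

$$\eta(\tau):=\xi(\tau)Ce^{\tau A}=\eta+O(|\tau|^j).$$

For small $\kappa>0$ and large $\lambda$ put

$$\varphi_\lambda^\pm(q,t_0+\tau)=\lambda^{1/j-1/2}\chi(q)e^{i\lambda\xi(\tau)q}\quad\text{for }\ \kappa\lambda^{-1/j}\le\pm\tau\le2\kappa\lambda^{-1/j},$$

and zero at other times. Then $|\varphi^\pm_\lambda|\le1$ and $\|\varphi_\lambda^\pm\|^2_{X^s}\le c\lambda^{2s-1+1/j}$, where the exponent is negative. If $\phi$ is the characteristic function of the density $p$, then

$$I(\varphi_\lambda^-,\varphi_{\lambda'}^+)=i\lambda'(\lambda\lambda')^{1/j-1/2}\iint\big(\eta(\tau')\cdot\eta\big)\,\phi\big(\lambda'\eta(\tau')-\lambda\eta(\tau)\big)\,d\tau\,d\tau',$$

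with integration over the two time supports. The argument of $\phi$ is $(\lambda'-\lambda)\eta+O(\kappa^j)$.

Fix $\kappa$ small. For large $\lambda=\lambda'$ we obtain $\operatorname{Im}I\ge\kappa^2/2$. If $\lambda$ and $\lambda'$ differ by a factor of at least 4, the rapid decrease of $\phi$ gives $|I|\le c/\max(\lambda,\lambda')$.

Let $\varphi^\pm$ be the sum of the $\varphi^\pm_\lambda$ over $J$ consecutive large powers $\lambda$ of $4^j$. The time supports are disjoint, so $\|\varphi^\pm\|_{\mathcal X}$ is bounded independently of $J$. But $\operatorname{Im}I(\varphi^-,\varphi^+)\ge J\kappa^2/2-c$. This contradicts (3.2). ∎

*Proof of Theorem 3.2.* Let $u_\varepsilon=1$ on the interval of length $\varepsilon$ centered at $3\pi/2$, and $u_\varepsilon=0$ elsewhere. After this interval, the free $2\pi$-periodic motion $q(t)$ is replaced by $q(t)+\delta\cos t$, where $\delta=2\sin(\varepsilon/2)$.

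Given a bounded function $\omega$ on $[-2,2]\times[0,1]$, extended by zero, put $\varphi(q,t)=\omega(q,t)-\omega(q,t-2\pi)$. Then $V^0=0$ and

$$V^{u_\varepsilon}=\Sigma_\delta(a):=\int_0^1\big[\omega(q(t),t)-\omega(q(t)+\delta\cos t,t)\big]dt .$$

Divide the rectangle into squares of side $1/J$, and let $\omega$ take independent, equally likely values $\pm1$ on them. Write $\mathbf E,\mathbf P$ for expectation and probability over these signs.

Let $4/J\le|\delta|\le1$ and $a\in\operatorname{supp}\rho$. Since $|\dot q|\le1/2$ and $\cos t>1/2$ on $[0,1]$, the two curves visit no common square. In each of the $J$ time columns the first curve spends its time in at most two squares. So $\Sigma_\delta(a)$ is a sum of independent signs whose squared coefficients add up to at least $1/(2J)$. Such a sum satisfies $\mathbf E\Sigma^4\le3(\mathbf E\Sigma^2)^2$, and the Paley–Zygmund inequality gives

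$$\mathbf E\,\Sigma_\delta(a)^2\ge\frac1{2J},\qquad \mathbf P\Big\{|\Sigma_\delta(a)|\ge\frac1{2\sqrt J}\Big\}\ge\frac1{12}. \tag{3.3}$$

From now on $J$ is large and $\delta=4/J$, so that $\varepsilon$ is comparable with $1/J$.

1) By (3.3), the operator $\omega\mapsto\Sigma_{4/J}$ from $L_\infty$ to $L_1(\rho\,da)$ has norm at least $1/(24\sqrt J)$. By the Banach–Steinhaus theorem, there is a single $\omega$ for which $\sqrt J\,(\ln J)\,\mathbf M|\Sigma_{4/J}|$ is unbounded.

2) Add the constant $\beta/T$ to $\varphi$ for $|q|\le2$. The function

$$\Omega(z)=\tfrac12[F(\beta+z)+F(\beta-z)]-F(\beta)$$

is nonnegative and nondecreasing in $|z|$. By the symmetry of the signs, (3.3) and (2.5),

$$\tfrac1{12}\,\Omega\big(1/(2\sqrt J)\big)\le\mathbf E\mathbf M\,\Omega(\Sigma_\delta)=\mathbf E\big(\Phi[u_\varepsilon]-\Phi[0]\big)\le c/J,$$

uniformly for bounded $\beta$. Thus the second difference quotients of $F$ are locally bounded along a sequence of steps tending to zero. Hence $F''\in L_{\infty,\rm loc}$.

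3) On $[0,6\pi+1]$ consider

$$\ddot q_1=-q_1+u,\qquad \dot z_1=\varphi_1(q_1,t),\qquad \ddot q_2=-q_2+b(t)z_1,\qquad \dot z_2=\varphi_2(q_2,t-4\pi),$$

with independent initial states $a_1,a_2$, with $z(0)=0$, and with $F=z_2^2$. The equations are solved uniquely, one after another. Let $\varphi_1,\varphi_2$ be independent random costs of the above form, with parameters $J$ and $J'=16\sqrt J$, where $J$ is a perfect square.

Choose a smooth $b$, supported near $11\pi/2$ and even about that point, such that the force $b(t)$ adds $\frac12\cos t$ to the subsequent motion. For $u=0$ we have $z_2(T)=0$. For $u=u_\varepsilon$ the final value of $z_1$ is $\Sigma_\delta(a_1)\in[-2,2]$, and $z_2(T)$ is the corresponding sum for $\varphi_2$ and $a_2$, with displacement $z_1/2$.

By (3.3), $|z_1|/2\ge4/J'$ with probability at least $1/12$. Applying (3.3) again, conditionally on $\varphi_1$, gives

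$$\mathbf E\,\Phi[u_\varepsilon]\ge\frac1{24J'}=\frac1{384\sqrt J}.$$

Since $\Phi[0]=0$, $|\varphi_i|\le1$ and $\varepsilon\le c/J$, no uniform estimate (2.5) is possible. ∎

The necessity of the rank condition has been proved here only for the linear systems of Theorem 3.1. For nonlinear systems outside case (a), half a derivative of $g$ always suffices, and the least sufficient exponent remains open.

## LITERATURE CITED

1. N. G. Dokuchaev, "Integral estimates for ordinary differential equations and their application to nonsmooth optimal-control problems," Differential Equations, 27 (1991).
2. N. Pogodaev, "Optimal control of continuity equations," Nonlinear Differential Equations Appl., 23 (2016).
3. J. Bartsch, A. Borzì, F. Fanelli, and S. Roy, "A theoretical investigation of Brockett's ensemble optimal control problems," arXiv:1809.09904.
4. P. Bettiol and N. Khalil, "Necessary optimality conditions for average cost minimization problems," Discrete Contin. Dyn. Syst. B, 24 (2019).
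5. R. Bonalli and B. Bonnet, "First-order Pontryagin maximum principle for risk-averse stochastic optimal control problems," SIAM J. Control Optim., 61 (2023).
6. A. Scagliotti and T. M. Surowiec, "Risk-averse ensemble control for control-affine systems," arXiv:2605.02791.
7. F. Urrea and E. Treumún, "Pontryagin maximum principle for non-smooth state-constrained control problems over Wasserstein spaces," arXiv:2609.17197.
8. T. Haberkorn and E. Trélat, "Convergence results for smooth regularizations of hybrid nonlinear optimal control problems," SIAM J. Control Optim., 49 (2011).
9. K. Du and Q. Wei, "Optimal control of SDEs with merely measurable drift: an HJB approach," arXiv:2509.01054.
10. F. Golse, P.-L. Lions, B. Perthame, and R. Sentis, "Regularity of the moments of the solution of a transport equation," J. Funct. Anal., 76 (1988).
11. P. Gérard and F. Golse, "Averaging regularity results for PDEs under transversality assumptions," Comm. Pure Appl. Math., 45 (1992).
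12. F. Berthelin and S. Junca, "Averaging lemmas with a force term in the transport equation," J. Math. Pures Appl., 93 (2010).
13. A. Greenleaf and A. Seeger, "Oscillatory and Fourier integral operators with degenerate canonical relations," Publ. Mat., extra volume (2002).
14. H. Brezis and L. Nirenberg, "Degree theory and BMO. I," Selecta Math., 1 (1995).
15. R. Catellier and M. Gubinelli, "Averaging along irregular curves and regularisation of ODEs," Stochastic Process. Appl., 126 (2016).
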